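# The Exact Price of Heterogeneity and Sparse Edges in Multi-agent Bandits on Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study heterogeneous multi-agent bandits on stochastic block models with $M$ agents and $C$ clusters. Xu et al. (2025) bound the total regret in this model by $O(C\log T)$ when the edge probabilities are large enough. We determine how far this can be improved for the regret that their proofs bound, namely the loss in collected reward against the best common arm. First, we prove a lower bound and match it, including the leading constant, for all cluster sizes and edge probabilities. The algorithm knows neither the clusters nor the probabilities. With fixed positive edge probabilities and a common best arm, the constant depends only on the *largest* local gap of each arm, so heterogeneity lowers the regret. With balanced clusters and equal gaps, the $\log T$ of Lai and Robbins becomes $\max\{\log T,\ C\log\frac1q,\ M\log\frac1p\}$, where $p\ge q\ge1/T$ are the edge probabilities within and across clusters. Second, on every stochastic block model, the minimax regret with heterogeneous rewards equals that with homogeneous rewards up to logarithmic factors, and we give a formula for both.

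## 1 Introduction

In the Multi-armed Bandit (MAB) problem, an agent repeatedly pulls one of $K$ arms and tries to earn as much as the best arm would. With Gaussian rewards of variance $\sigma^2$ and gaps $\Delta_k$, the optimal regret over $T$ rounds is asymptotically $2\sigma^2\sum_k\log T/\Delta_k$ [5, 6]. In Multi-agent MAB (MA-MAB), $M$ agents play at once and exchange messages over a graph. Rewards are homogeneous if each arm has the same mean for all agents, and heterogeneous otherwise.

Xu and Klabjan [2] studied heterogeneous rewards on an Erdős–Rényi graph that is redrawn in every round. Xu, Shan, Ghaffari, Wang, Liu and Hajiesmaili [1] replaced this graph by a Stochastic Block Model (SBM) whose $C$ clusters also determine the rewards. Under lower bounds on the edge probabilities, they state a total regret of $O(C\log T)$, and they interpret the factor $C$ as the cost of heterogeneity. They prove no lower bound, and they leave the dependence on the edge probabilities open [1, Section 8].

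Two notions of regret occur in [1]. The proofs [1, Appendix E] bound the reward that the agents lose against the best common arm, which is also the definition in [2, 3]. We call this the *regret*. The formulation [1, Section 3] charges each pull its network-wide gap, which we call the *gap regret*. The two agree for homogeneous rewards but not in general. Agents that run UCB separately already have regret $O(M\log T)$, so the value of clusters and edges lies in the coefficient.

We therefore ask: *What is the smallest achievable regret on a stochastic block model, and how much of it is due to 1) heterogeneity and 2) small edge probabilities?*

### 1.1 Main Contributions

First, we prove an instance-dependent lower bound for every SBM whose agents share a unique best arm (Theorem 1). The edge probabilities may depend on $T$. The bound is a packing of sets of agents, each weighted by the logarithm of the time for which it stays isolated.

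Second, we attain this bound up to $o(\log T)$, with no cluster detection and no assumption on the edge probabilities (Theorem 2). On these instances, both theorems also hold for the gap regret. When the agents have no common best arm, the same algorithm has negative linear regret with the optimal slope. Two consequences are:

- Unequal gaps reduce the optimal regret, by a factor that can approach $C$.
- With equal gaps and $p=1$, the factor $C$ is necessary only if $q\le T^{-1+o(1)}$, and it disappears entirely once $q\ge T^{-1/C}$.

Third, we show that heterogeneity costs at most a polylogarithmic factor in the worst case, uniformly in $M$, $C$, $K$, $T$ and the edge probabilities (Theorem 5). The proof combines an algorithm that substitutes arms instead of eliminating them with a decomposition of random graphs into fixed groups that communicate quickly.

**Table 1.** Summary of the optimal total regret. Rows 1 and 2 assume a common unique best arm. Rows 1–3 are exact to first order, and rows 4–5 hold up to logarithmic factors.

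| Setting | Result | Regret |
|---|---|---|
| Fixed positive edge probabilities | Thms. 1, 2 | $2\sigma^2\sum_k \log T/\max_c\Delta_k^c$ |
| Balanced, equal gaps, $p\ge q\ge 1/T$ | Cor. 3 | $2\sigma^2\sum_k\max\{\log T,C\log\frac1q,M\log\frac1p\}/\Delta_k$ |
| No common best arm | Thm. 2 | $-\gamma T$, with $\gamma$ as in (1) |
| Worst case, any SBM | Thm. 5 | same as for homogeneous rewards |
| Worst case, balanced, $p=1$, $1<C<M$, $K$ fixed | Cor. 6 | $M+\sqrt{MT}+\sqrt{CM\min\{T,C/(M^2q)\}}$ |

**Paper Organization.** Section 2 reviews related work, and Section 3 formulates the problem. Section 4 describes the case of one cluster. Section 5 gives the exact instance-dependent regret, and Section 6 gives the minimax regret. Section 7 concludes. Complete proofs are in the appendices.

## 2 Related Work

**Homogeneous Cooperative MA-MAB.** Wang et al. [7] attain the Lai–Robbins constant on a fixed connected graph by letting one leader do the exploration. We reuse this idea, but our explorer depends on the arm, the rewards and the time scale. Madhushani et al. [8] allow links that are present with probability $p$. In their bound for one-hop reward sharing, the coefficient of $\log T$ contains a term of order at least $M(1-p)$. Our formula shows that, with forwarding, a fixed $p>0$ has no first-order cost.

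**Heterogeneous Cooperative MA-MAB.** On Erdős–Rényi graphs, Liu et al. [4] bound the gap regret by $O(\sum_k\log T/\Delta_k+KM\log T/p)$, and they show that the first term is necessary. Qiu et al. [13] study the network-average objective with gossip communication. Réda et al. [10] and Shidani and Vakili [11] treat weighted averages with a central server. For the regret studied here, Xu and Klabjan [3] give lower bounds of order $\log T$ and $\sqrt T$. (Their linear lower bound for disconnected graphs has to be read as a bound on the gap regret.) To our knowledge, neither the optimal constant nor the optimal dependence on the edge probabilities was known for this regret.

Wang et al. [12] found a different benefit of heterogeneity: with known agent-specific offsets, an arm that is optimal for one agent is explored for free. In Theorem 1 no suboptimal arm is free for any agent.

**Techniques.** Our lower bounds use standard changes of measure [5, 6]. The pattern of a short burn-in, a verification stage and a fallback comes from [14, 15]. Lemma 8 is a metric version of the partition of Bar-On and Mansour [9]. Lemma 9 uses recursive sparse cuts as in [16], and the proof of Lemma 4 uses the Caro–Wei argument [17]. Bounding flooding times through expansion is also standard [18].

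## 3 Problem Formulation

There are $K\ge2$ arms and a set $V=\{1,\dots,M\}$ of agents. Logarithms are natural.

**Definition 1 (Stochastic Block Model).** Agent $i$ belongs to a cluster $c_i\in\{1,\dots,C\}$. In each round $t$, the graph $G_t$ contains each pair $ij$ with probability $p_{ij}=p(c_i,c_j)\in[0,1]$, independently of everything else. In the *balanced model*, all clusters have size $n=M/C$, and the edge probability is $p$ within clusters and $q\le p$ across them.

In round $t$, agent $i$ pulls an arm $a_i^t$, observes its reward, and then exchanges messages with its neighbors in $G_t$. Messages travel one hop per round and may be stored and forwarded. Rewards are independent and $\sigma^2$-sub-Gaussian. The distribution of arm $k$ at agent $i$ is the same throughout a cluster and has mean $\mu_k^i\in(0,1)$. An instance is *Gaussian* if these distributions are $N(\mu^i_k,\sigma^2)$.

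Let $n_{i,k}(t)$ count the pulls of arm $k$ by agent $i$ up to round $t$. The local and global gaps are
$$\Delta_k^i=\max_l\mu_l^i-\mu_k^i,\qquad \Delta_k=\frac1M\Big(\max_l\sum_i\mu_l^i-\sum_i\mu_k^i\Big).$$
We write $\Delta^c_k$ for the local gap in cluster $c$.

**Definition 2 (Regret).** The total regret and the total gap regret are
$$R_T=T\max_k\sum_i\mu_k^i-\mathbb E\sum_{t=1}^T\sum_i\mu^i_{a_i^t},\qquad \tilde R_T=\sum_{i,k}\Delta_k\,\mathbb E\,n_{i,k}(T).$$

**Definition 3 (Alignment).** An instance is *aligned* if some arm $k^*$ is a best arm of every agent. It is *strictly aligned* if $k^*$ is the only best arm of every agent. An instance that is not aligned is *conflicting*.

By definition,
$$R_T=\sum_{i,k}\Delta_k^i\,\mathbb E\,n_{i,k}(T)-\gamma T,\qquad \gamma=\sum_i\max_k\mu_k^i-\max_k\sum_i\mu_k^i. \tag{1}$$
Here $\gamma=0$ on aligned instances and $\gamma>0$ on conflicting ones.

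**Remark.** Our results on $\tilde R_T$ do not extend to conflicting instances. Take two equal clusters and two arms. Give the first cluster the means $(\frac12,\frac12)$, and the second either $(\frac34,\frac14)$ or $(\frac14,\frac34)$. The first cluster cannot tell the two cases apart until an edge joins the clusters. For fixed $M$, one of the cases therefore has $\tilde R_T=\Omega(\min\{T,1/q\})$.

## 4 Warm-up: Single Cluster (Homogeneous Agents)

With one cluster, $R_T=\tilde R_T$. Theorem 1 of [1] bounds this by $O(\sum_k\log T/\Delta_k+KM/p^{M^2})$. Corollary 3 below shows that, for $p\ge1/T$, the optimal value is
$$\sum_{k\ne k^*}\frac{2\sigma^2}{\Delta_k}\max\Big\{\log T,\ M\log\frac1p\Big\}+o(\log T).$$

The intuition is as follows. To ignore an arm for $t$ rounds, an agent needs a log-likelihood ratio of about $\log t$ against it, and each unit of this evidence costs $2\sigma^2/\Delta_k$. Each agent is alone for about $1/p$ rounds, so it must collect $\log\frac1p$ units itself. Afterwards the agents pool their $M\log\frac1p$ units, and together they need $\log T$. Hence sparsity is free down to $p=T^{-1/M}$.

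With several clusters, the price of a unit of evidence differs between agents, and isolation occurs on several time scales.

## 5 Heterogeneous - Exact Regret with Unknown Clusters

In this section the agents, the clusters and the reward distributions are fixed, and $T\to\infty$. The edge probabilities may depend on $T$ in any way.

### 5.1 Algorithm

Let $L=\lceil\sqrt{\log T}\rceil$ and $v=\sigma^2(1+1/L)$. Each agent $i$ runs the following procedure, which we call **Algorithm 1**.

**Burn-in period.** Pull each arm $L$ times. Let the *leader* $j_i$ be the arm with the best empirical mean, and let $\hat\Delta_k^i\ge0$ be the empirical gaps. These quantities are never updated.

**Tests.** A test of an arm $k\ne j_i$ takes $L+1$ rounds. It pulls $k$ once and $j_i$ a total of $L$ times. Let $\zeta$ be the average reward of $j_i$ in the test minus the reward of $k$, and set
$$\xi=\big(\hat\Delta_k^i\,\zeta-(\hat\Delta_k^i)^2/2\big)/v .$$
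The *score* $W_{i,k}$ is the largest partial sum of the values $\xi$ from the completed tests of $k$, including the empty sum. We set $W_{i,j_i}=0$.

**Transmission.** Keep a table with the largest known value of every score $W_{j,k}$. Send it to all neighbors in every round, and merge tables by entrywise maximum. Let $S_{i,k}(t)$ be the sum over $j$ of the entries for arm $k$ at the start of round $t$.

**Arm selection.** Define the thresholds
$$\theta_{i,k}(t)=(1+1/L)\log t+L(1+\hat\Delta_k^i).$$
In a round $t$ with no test in progress, proceed as follows.

1. If $S_{i,k}(t)\ge\theta_{i,k}(t)$ for all $k\ne j_i$, pull $j_i$. We say that the agent *exploits*.
2. Otherwise, take an arm $k\ne j_i$ with $S_{i,k}(t)<\theta_{i,k}(t)$. If it has been tested fewer than $L^4$ times, start a test of $k$.
3. If that arm has already been tested $L^4$ times, *fall back*: run single-agent UCB on fresh samples until the end.

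The term $L\hat\Delta_k^i$ coordinates the agents. An agent with a larger gap has a higher threshold, so it keeps the pooled score above the thresholds of the agents it can reach. Those agents then have no reason to test.

### 5.2 Regret Analyses

**Definition 4 (Isolation).** For nonempty $B\subseteq V$, let
$$d(B)=\log\min\Big\{T,\ \frac1{\max_{i\in B,\,j\notin B}p_{ij}}\Big\},$$
with $1/0=\infty$ and $d(V)=\log T$. For $U\subseteq V$, let $X(U)$ be the maximum of $\sum_s d(B_s)$ over all families of disjoint nonempty sets $B_s\subseteq U$.

Consider a strictly aligned instance. For each $k\ne k^*$, order the agents so that their gaps satisfy $\Delta_k^{(1)}\le\dots\le\Delta_k^{(M)}$. Let $U_{k,r}$ consist of the first $r$ agents, and put $x_{k,r}=X(U_{k,r})-X(U_{k,r-1})$, where $X(\emptyset)=0$. Define
$$\Phi_T=\sum_{k\ne k^*}\sum_{r=1}^M\frac{2\sigma^2x_{k,r}}{\Delta_k^{(r)}},\qquad \tilde\Phi_T=\sum_{k\ne k^*}\sum_{r=1}^M\frac{2\sigma^2\Delta_k\,x_{k,r}}{(\Delta_k^{(r)})^2}.$$

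**Theorem 1 (Lower bound).** Consider any algorithm, which may know $T$, the clusters and the edge probabilities. Suppose that, on every strictly aligned Gaussian instance, $R_T=O(T^a)$ for all $a>0$. Then on every such instance,
$$R_T\ge\Phi_T-o(\log T),\qquad \tilde R_T\ge\tilde\Phi_T-o(\log T).$$

On these instances $R_T$ and $\tilde R_T$ are within constant factors of each other, so the hypothesis may be stated for either.

*Proof Sketch.* The full proof is in Appendix B.1. A set $B$ hears nothing from outside for almost $e^{d(B)}$ rounds. It must rule out, by itself, the instance in which $k$ is best for everybody, and this takes $d(B)$ units of evidence. The requirements of disjoint sets add up. ∎

**Theorem 2 (Upper bound).** On every sub-Gaussian instance, Algorithm 1 satisfies the following, uniformly over the edge probabilities.

1. If the instance is strictly aligned, then $R_T\le\Phi_T+o(\log T)$ and $\tilde R_T\le\tilde\Phi_T+o(\log T)$.
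2. If it is aligned, then $R_T=O(\log T)$.
3. If it is conflicting, then $R_T=-\gamma T+o(T)$, which is optimal by (1).

*Proof Sketch.* The full proof is in Appendix B.2. The scores come from supermartingales, so an arm that is best for everybody is rarely ignored. To bound the exploration, we look at the last test of each agent and at the set of agents it can reach on that time scale. These sets are nested or disjoint, and the maximal ones form a packing as in Definition 4. ∎

**Corollary 3 (Balanced model).** Let $\alpha=\log\min\{T,1/q\}$, $\beta=\log\min\{T,1/p\}$ and $\ell=\max\{\alpha,n\beta\}$. In the balanced model,
$$\Phi_T=2\sigma^2\sum_{k\ne k^*}\left[\ \ell\sum_{c=1}^C\frac1{\Delta_k^c}+\frac{(\log T-C\ell)^+}{\max_c\Delta_k^c}\right].$$

*Proof.* A set $B\ne V$ has $d(B)=\beta$ if it splits a cluster, and $d(B)=\alpha$ otherwise. In both cases $d(B)\le|B|\ell/n$. So a union of $r<C$ clusters has $X=r\ell$, attained by its singletons or by its clusters. Likewise $X(V)=\max\{\log T,C\ell\}$. Now order the agents cluster by cluster and substitute. ∎

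**Discussion on heterogeneity.** For fixed positive edge probabilities and any cluster sizes, $d(B)=O(1)$ for all $B\neq V$. Hence
$$\Phi_T=\sum_{k\ne k^*}\frac{2\sigma^2\log T}{\max_c\Delta_k^c}+O(1).$$
The global gap $\Delta_k$ is an average of the $\Delta_k^c$. Among instances with given global gaps, homogeneous ones are therefore the hardest. In the balanced model, the ratio $\max_c\Delta_k^c/\Delta_k$ approaches $C$ when one cluster has a much larger gap than the others. Knowing the clusters has no first-order value.

The regret can thus fall below $2\sigma^2\sum_k\log T/\Delta_k$. The reason is that conflicting alternatives need only be ruled out with probability $1-o(1)$. On such an instance, the linear gain in (1) pays in expectation for a rare error.

**Discussion on the edge probabilities.** If $\Delta_k^c=\Delta_k$ for all $c$, Corollary 3 reads
$$\Phi_T=\sum_{k\ne k^*}\frac{2\sigma^2}{\Delta_k}\max\{\log T,\ C\alpha,\ M\beta\}.$$
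For $1<C<M$, the centralized constant is then attainable if and only if $q\ge T^{-1/C-o(1)}$ and $p\ge T^{-1/M-o(1)}$. The rate $C\log T$ is the optimal rate at $p=1$ and $q=0$, where the clusters never communicate.

## 6 Heterogeneous - Minimax Regret with Known Edge Probabilities

The error terms in Section 5 depend on $M$ and on the instance. We now give bounds that are uniform in all parameters. In this section $\sigma=1$, the agents know the $p_{ij}$, and $\Lambda=1+\log(MKT)$. All constants are absolute, including those in $O(\cdot)$ and $\Omega(\cdot)$.

Let $Z_i(t)$ be the number of agents, including $i$, from which a message can reach $i$ through $G_1,\dots,G_t$. Define
$$\varphi_t(x)=\sqrt{\frac K{K+tx}},\qquad\psi(t)=\sum_i\mathbb E\,\varphi_t(Z_i(t)),\qquad\Psi=\sum_{t=0}^{T-1}\psi(t).$$
The function $\psi$ is nonincreasing, and $\psi(0)=M$.

### 6.1 Algorithm

With heterogeneous rewards, the agents that $i$ happens to hear from may mislead it. We therefore work with fixed groups, which the next lemma provides.

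**Lemma 4.** There is a constant $\kappa\ge1$ such that, for every integer $t\ge0$, some deterministic partition $\mathcal P_t$ of $V$ has the following properties.

- (a) If $i$ and $j$ lie in the same block, a message forwarded from $i$ reaches $j$ within $\kappa t\Lambda^5$ rounds with probability at least $1-e^{-3\Lambda}$.
- (b) $\sum_{B\in\mathcal P_t}|B|\,\varphi_t(|B|)\le\kappa\,\psi(t)$.

The proof is in Appendix A. In **Algorithm 2**, each agent holds a map $\pi_i$ from $K$ *labels* to arms, initially the identity. Time is divided into epochs of length $2s$, for $s=1,2,4,\dots$. An epoch uses the partition $\mathcal P_t$ with $t=\lfloor s/(\kappa\Lambda^5)\rfloor$.

**Arm selection.** In every round, agent $i$ draws a label $u$ uniformly at random and pulls $\pi_i(u)$.

**Transmission.** During the last $s$ rounds of the epoch, all agents forward the labels and rewards of its first $s$ rounds.

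**Information update.** For a block $B$, let $\varepsilon_B=4\sqrt{K\Lambda/(s|B|)}$. Let $\hat\nu_B(u)$ be the block's average reward under label $u$ in the first $s$ rounds. Let $\hat u$ be the smallest label that maximizes it. At the end of the epoch, every $i\in B$ sets
$$\pi_i(u)\leftarrow\pi_i(\hat u)\quad\text{for all }u\text{ with }\hat\nu_B(u)<\hat\nu_B(\hat u)-2\varepsilon_B .$$
An agent skips the update if $\varepsilon_B>1$ or if it cannot compute all the averages.

### 6.2 Regret Analyses

Let $R^*_{\rm het}$ be the minimax value of $R_T$ over all instances on a given SBM. Let $R^*_{\rm hom}$ be the minimax value, on the same SBM, over instances in which all agents have the same reward distributions.

**Theorem 5.** For every SBM, every $K\ge2$ and every $T\ge1$,
$$\Omega(\Psi/\Lambda)\le R^*_{\rm hom}\le R^*_{\rm het}\le O(\Lambda^{11/2}\,\Psi).$$

*Proof Sketch.* The full proof is in Appendix B.3. For the lower bound, at most $tZ_i(t)$ rewards can influence agent $i$ in round $t+1$. For the upper bound, a substitution only increases the total value of a label. The label $k^*$ of the globally best arm therefore stays at least as good as that arm. After an update, all labels have nearly the same value in every block, so a random label is nearly as good as $k^*$. ∎

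Taking $C=M$ shows that the theorem covers every random graph with independent edges that is redrawn in each round.

**Corollary 6 (Balanced model).** Let $\lambda_1=(n-1)p+(M-n)q$ and $\lambda_2=n(M-n)q$. Put $\tau_r=\min\{T,\lceil1/\lambda_r\rceil\}$ for $r=1,2$. Up to factors polynomial in $\Lambda$, both minimax regrets equal
$$\min\{M\tau_1,\ M\sqrt{K\tau_1}\}+\min\{M\tau_2,\ \sqrt{CKM\tau_2}\}+\min\{MT,\ \sqrt{KMT}\}.$$

The proof is in Appendix B.4.

**Discussion on the total regret.** For fixed $K$, $p=1$ and $1<C<M$, the rate is
$$M+\sqrt{MT}+\sqrt{CM\min\{T,\ C/(M^2q)\}}.$$
The clusters stop mattering once $q\ge C^2/(M^2T)$. The factor $C^2/M^2$ in the assumptions of [1] thus reappears, now divided by $T$. For $T\ge M$ and smaller $q$, the regret grows like $q^{-1/2}$ until it is $\sqrt C$ times the centralized rate.

## 7 Conclusion and Future Work

We have determined the optimal regret against the best common arm on stochastic block models. The result is exact to first order when the agents share a unique best arm or have no common best arm. In the worst case it holds up to logarithmic factors. In both senses, a cost that grows with $C$ comes from the isolation of the clusters and not from the differences between their rewards.

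Three questions remain. We have not determined the constant on aligned instances with tied best arms. Algorithm 2 needs the edge probabilities and long messages, and it would be useful to remove both requirements. Finally, we do not know whether $R^*_{\rm het}/R^*_{\rm hom}$ is bounded by an absolute constant.

## Appendix A. Proof of Lemmas on Stochastic Block Models

Give each pair $ij$ an independent length that is geometric on $\{1,2,\dots\}$ with parameter $p_{ij}$, and infinite if $p_{ij}=0$. Let $\rho$ be the resulting shortest-path metric, and let $D=\mathbb E\rho$, which is a deterministic metric. Metrics may take the value $\infty$.

Suppose that a message starts at a fixed set $S$ and is forwarded on every edge. The informed sets after $t=0,1,\dots$ rounds have the same joint law as the sets $\{j:\rho(S,j)\le t\}$. Indeed, in both processes, given the past, each pair with exactly one informed endpoint transmits in the next step independently with probability $p_{ij}$. Reversing the order of $G_1,\dots,G_t$ shows that $Z_i(t)$ has the law of $|\{j:\rho(i,j)\le t\}|$.

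The source keeps its message, so disjoint time windows give independent attempts. For integers $u\ge1$ and $a\ge0$, this yields
$$\mathbb P(\rho(i,j)\le u)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(\rho(i,j)>au)\le2^{-a}\ \text{ and }\ D(i,j)\le2u. \tag{2}$$

**Lemma 7.** Let $x_0\le x_1\le\cdots$ be an adapted process in $\{1,\dots,N\}$. Suppose that, given the past and $x_a=x$, the next increment stochastically dominates a variable $Y$ with $0\le Y\le x$ and $\mathbb EY\ge\delta x(N-x)/N$. Then $\mathbb P(x_a<N)\le N^2e^{-a\delta/2}$.

*Proof.* Let $\Pi=N/x-1$. An increment $y$ lowers $\Pi$ by $Ny/(x(x+y))$. This amount increases with $y$, and it is at least $Ny/(2x^2)$ when $y\le x$. So the expected decrease is at least $\delta\Pi/2$, and $\mathbb E\Pi_a\le Ne^{-a\delta/2}$. Since $\Pi\ge1/N$ whenever $x<N$, Markov's inequality gives the claim. ∎

**Lemma 8.** Let $\varrho$ be any metric on $V$, let $r>0$, and put $b(i)=|\{j:\varrho(i,j)\le r\}|$. There is a partition of $V$ into blocks of diameter at most $2r(2+\log M)$ in which the block of each $i$ has at least $b(i)/e^2$ elements.

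*Proof.* Put $w_z(i)=\log b(z)-\varrho(z,i)/r$. Scan the agents in order of nonincreasing $b$. Make $i$ a center unless some earlier center $z$ has $w_z(i)\ge\log b(i)-2$. Then assign each agent $i$ to a center $z$ that maximizes $w_z(i)$.

The center $z$ of $i$ satisfies $w_z(i)\ge\log b(i)-2$. Hence $b(z)\ge b(i)/e^2$ and $\varrho(z,i)\le r(2+\log M)$. It remains to show that the block of $z$ contains every agent within distance $r$ of $z$.

Every other center $z'$ satisfies $w_{z'}(z)<\log b(z)-2$. If $z'$ is earlier than $z$, this holds by construction. If $z'$ is later, then $b(z')\le b(z)$ and $w_z(z')<\log b(z')-2$. These give $\varrho(z,z')>2r$, and the inequality follows again. So whenever $\varrho(z,i)\le r$,
$$w_{z'}(i)\le w_{z'}(z)+1<\log b(z)-1\le w_z(i),$$
and $i$ is assigned to $z$. ∎

**Lemma 9.** Let $u\ge1$ be an integer. Let $\mathcal A$ be a random partition of $V$, determined by $\rho$, whose blocks have $\rho$-diameter at most $u$. For $J\subseteq V$, let $f(J)$ be the expected number of blocks that meet $J$. There is a number $r=O(u\Lambda^2)$ such that every fixed set $I$ with pairwise $D$-distances greater than $r$ has $f(I)\ge|I|/2$.

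*Proof.* Put $\delta=1/(2\log_2(2M))$, $a=\lceil(2/\delta)\log(2M^2)\rceil$ and $r=2au$. We claim that every $J\subseteq I$ with $|J|\ge2$ splits into nonempty parts $S$ and $S'$ with
$$f(S)+f(S')-f(J)\le\delta\min\{|S|,|S'|\}. \tag{3}$$

Suppose that some $J$ has no such split. Start a message at an agent $i\in J$, and record the informed part $S$ of $J$ every $u$ rounds. For a fixed $S\ne J$, let $Y$ be the number of blocks of $\mathcal A$ that meet both $S$ and $S'=J\setminus S$. Then $Y\le|S|$. Also, $\mathbb EY$ equals the left side of (3), so $\mathbb EY\ge\delta|S||S'|/|J|$.

Each of these $Y$ blocks contains a different agent of $S'$ within $\rho$-distance $u$ of $S$. So the number of agents of $J$ informed in the next $u$ rounds stochastically dominates $Y$. By Lemma 7, all of $J$ is informed within $au$ rounds with probability at least $1/2$. By (2), $D(i,j)\le r$ for all $j\in J$. This contradiction proves the claim.

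If $|S|\le|S'|$, then $|S|\log_2|S|+|S'|\log_2|S'|+|S|\le|J|\log_2|J|$. Singletons have $f=1$. Induction with (3) therefore gives $f(J)\ge|J|(1-\delta\log_2|J|)\ge|J|/2$ for all nonempty $J\subseteq I$. ∎

**Proof of Lemma 4.** For $t=0$, use singletons. Now let $t\ge1$.

Apply Lemma 8 to $\rho$ with radius $t$. This gives a random partition $\mathcal A$ whose blocks have $\rho$-diameter at most $u=\lceil2t(2+\log M)\rceil$. Write $A(i)$ for the block of $i$. Take $r=O(t\Lambda^3)$ from Lemma 9, and put $b(i)=|\{j:D(i,j)\le r\}|$.

Fix a real $m\ge1$. Independently of $\rho$, put each agent into a set $I_0$ independently with probability $1/m$, and order $I_0$ uniformly at random. Let $I$ consist of the $i\in I_0$ that precede all other members of $I_0$ within $D$-distance $r$. The pairwise $D$-distances in $I$ exceed $r$. By Jensen's inequality,
$$\mathbb P(i\in I)=\frac1m\,\mathbb E\,\frac1{1+\mathrm{Bin}(b(i)-1,1/m)}\ge\frac1{m+b(i)}.$$
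Lemma 9 now gives
$$\sum_i\frac1{m+b(i)}\le\mathbb E|I|\le2\,\mathbb Ef(I_0)\le2\,\mathbb E\sum_{A\in\mathcal A}\min\Big\{1,\frac{|A|}m\Big\}\le4\sum_i\mathbb E\frac1{m+|A(i)|}.$$
For $0<m<1$, the case $m=1$ gives the same inequality with $8$ in place of $4$. Using the size guarantee of Lemma 8 and the law of $Z_i(t)$, we obtain for all $m>0$
$$\sum_i\frac1{m+b(i)}\le8e^2\sum_i\mathbb E\frac1{m+Z_i(t)}.$$
Next we use the identity
$$\varphi_t(x)=\frac{\sqrt{K/t}}\pi\int_0^\infty\frac{y^{-1/2}\,dy}{K/t+y+x}.$$
Integrating the previous inequality with $m=K/t+y$ yields $\sum_i\varphi_t(b(i))\le8e^2\psi(t)$.

Finally, let $\mathcal P_t$ be the partition that Lemma 8 gives for the metric $D$ and radius $r$. The block of $i$ has size at least $b(i)/e^2$, so (b) holds with the constant $8e^3$. Two distinct agents of one block have $D(i,j)=O(t\Lambda^4)$. By Markov's inequality, (2) applies with $u=\lceil2D(i,j)\rceil$. Taking $a=\lceil5\Lambda\rceil$ proves (a). ∎

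## Appendix B. Proof of Theorems

Theorems 1 and 2 share one reduction. On a strictly aligned instance, define for $k\ne k^*$
$$y_k(U)=\sum_{i\in U}\frac{(\Delta_k^i)^2}{2\sigma^2}\,\mathbb E\,n_{i,k}(T).$$
Call $U_{k,r}$ a *level set* if $r=M$ or $\Delta_k^{(r)}<\Delta_k^{(r+1)}$. Put $w_{k,r}=2\sigma^2/\Delta_k^{(r)}$ and $w_{k,M+1}=0$. By (1) and summation by parts,
$$R_T-\Phi_T=\sum_{k\ne k^*}\sum_{r=1}^M(w_{k,r}-w_{k,r+1})\big(y_k(U_{k,r})-X(U_{k,r})\big). \tag{4}$$
The coefficients are nonnegative, and they vanish unless $U_{k,r}$ is a level set. The same holds for $\tilde R_T-\tilde\Phi_T$ with $w_{k,r}=2\sigma^2\Delta_k/(\Delta_k^{(r)})^2$. It therefore suffices to compare $y_k$ with $X$ on level sets.

### B.1 Proof of Theorem 1

Fix $k\ne k^*$ and a nonempty set $B$. We show that
$$y_k(B)\ge d(B)-o(\log T). \tag{5}$$
There are finitely many sets $B$. Summing (5) over an optimal packing then gives $y_k(U)\ge X(U)-o(\log T)$ for every $U$, and (4) gives the theorem.

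**Isolation.** Let $t=\lfloor e^{d(B)}/\log T\rfloor$. If $t=0$, then $d(B)\le\log\log T$ and (5) is trivial. Otherwise $\log t\ge d(B)-o(\log T)$. Let $\mathcal I$ be the event that no edge leaves $B$ in rounds $1,\dots,t$. A union bound gives $\mathbb P(\mathcal I)\ge1-M^2/\log T$.

**Change of measure.** Fix $\epsilon>0$ smaller than every $\Delta_k^i$ and every $1-\mu^i_{k^*}$. Form a second instance by changing the mean of arm $k$ to $\mu_{k^*}^i+\epsilon$ at every agent $i$. It respects the clusters and is strictly aligned with best arm $k$. We mark its law and its regret with primes.

Given $\mathcal I$, the history of $B$ up to round $t$ depends only on the graphs, the algorithm's internal randomness and the rewards within $B$. By the chain rule, the Kullback–Leibler divergence between its two conditional laws is
$$\mathrm{KL}=\sum_{i\in B}\mathbb E[n_{i,k}(t)\mid\mathcal I]\,\frac{(\Delta_k^i+\epsilon)^2}{2\sigma^2}.$$

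Pick $i_0\in B$, and let $A=\{n_{i_0,k}(t)>t/2\}$. Both instances have $\gamma=0$, so every term of (1) is nonnegative. The Bretagnolle–Huber inequality [6, Theorem 14.2] states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$. Hence
$$R_T+R_T'\ge\frac{\epsilon t}2\,\mathbb P(\mathcal I)\big(\mathbb P(A\mid\mathcal I)+\mathbb P'(A^c\mid\mathcal I)\big)\ge\frac{\epsilon t}4\,\mathbb P(\mathcal I)\,e^{-\mathrm{KL}}.$$
The left side is at most $T^{o(1)}$, so $\mathrm{KL}\ge d(B)-o(\log T)$.

Since $\mathbb E\,n_{i,k}(T)\ge\mathbb P(\mathcal I)\,\mathbb E[n_{i,k}(t)\mid\mathcal I]$ and $d(B)\le\log T$, we get
$$y_k(B)\ge d(B)\min_i\Big(\frac{\Delta_k^i}{\Delta_k^i+\epsilon}\Big)^2-o(\log T).$$
As $\epsilon$ can be arbitrarily small, (5) follows. ∎

### B.2 Proof of Theorem 2

We take $T$ large in terms of $M$, $K$, $\sigma$ and the means. No estimate below depends on the edge probabilities.

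Draw in advance separate rewards for each agent's burn-in and for infinitely many tests of each arm. The values $\zeta$ and $\xi$ are then defined whether or not the tests are carried out. They are independent across agents. For each agent and arm, they are i.i.d. given the burn-in, and $\zeta$ is $v$-sub-Gaussian with mean $\mu_{j_i}^i-\mu_k^i$. Each agent spends at most $3KL^5$ rounds on the burn-in and on tests.

**Step 1: A common best arm is rarely ignored.** Suppose that $k^*$ is a best arm of every agent. Let $\bar W_j$ be the supremum of all partial sums in agent $j$'s sequence for $k^*$, or $0$ if $k^*$ is its leader.

In a test of $k^*$, the mean of $\zeta$ is at most $0$. So $\mathbb Ee^\xi\le1$ given the burn-in. Ville's maximal inequality for nonnegative supermartingales gives $\mathbb P(\bar W_j\ge x)\le e^{-x}$. With $a=L/(L+1)$, this implies $\mathbb Ee^{a\bar W_j}\le1/(1-a)=L+1$.

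If agent $i$ exploits in round $t$ with $j_i\ne k^*$, then $\sum_j\bar W_j\ge a^{-1}\log t+L$. Equivalently, $t\le\exp(a\sum_j\bar W_j-aL)$. By independence, the expected number of such rounds is at most
$$(L+1)^Me^{-L/2}=o(1). \tag{6}$$

**Step 2: Concentration.** Let $\mathcal E$ be the event that both of the following hold.

- Every burn-in average is within $L^{-1/3}$ of its mean.
- For every agent and arm, every sum of $m$ consecutive values $\zeta$ among the first $L^4$ is within $\sqrt{mL}$ of its conditional mean.

Since $v\le2\sigma^2$,
$$\mathbb P(\mathcal E^c)\le2MK\big(e^{-L^{1/3}/(2\sigma^2)}+L^8e^{-L/(4\sigma^2)}\big),$$
which decays faster than any power of $L$.

On $\mathcal E$, each leader is a best arm of its agent, $|\hat\Delta_k^i-\Delta_k^i|\le2L^{-1/3}$, and $\theta_{i,k}(t)\le\log t+5L$. One test raises a score by $O(\sqrt L)$. Moreover, $\sqrt{mL}\le mL^{-1/2}+L^{3/2}$ and $L^{3/2}=o(\log T)$. So if $\Delta_k^i>0$, then after $m\le L^4$ tests of $k$,
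$$W_{i,k}\ge(1-o(1))\,\frac{m(\Delta_k^i)^2}{2\sigma^2}-o(\log T), \tag{7}$$
uniformly in $m$.

A test of $k$ starts only if $W_{i,k}<\log T+5L$. Hence on $\mathcal E$, each arm with a positive local gap is tested $O(\log T)$ times, which is less than $L^4$. In particular, on a strictly aligned instance no agent falls back on $\mathcal E$.

**Step 3: Regret decomposition.** We count the expected pulls of arms with a positive local gap.

- The burn-in contributes $O(L)$.
- Tests contribute $O(\log T)$ on $\mathcal E$, and $O(L^5)\,\mathbb P(\mathcal E^c)=o(1)$ outside $\mathcal E$.
- UCB makes $O(\log T)$ such pulls in expectation [6, Theorem 8.1]. Falling back therefore contributes $O(\log T)$ times its probability.
- Exploitation contributes $o(1)$ on aligned instances, by (6). On any instance it contributes at most $MT\,\mathbb P(\mathcal E^c)=o(T)$.

Together with (1), this proves parts 2 and 3.

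From now on the instance is strictly aligned. Let $\mathcal G$ be the event that every pair with $p_{ij}>0$ is joined at least once in every $\lceil2\log T/p_{ij}\rceil$ consecutive rounds of $[1,T]$. Then $\mathbb P(\mathcal G^c)\le M^2/T$. Write $W_{i,k}^{\rm fin}$ for the final score. On $\mathcal E$, a test of $k\neq k^*$ pulls $k$ once and otherwise pulls $k^*$. So the list above and (7) give
$$y_k(U)\le(1+o(1))\,\mathbb E\Big[\mathbf 1_{\mathcal E\cap\mathcal G}\sum_{i\in U}W_{i,k}^{\rm fin}\Big]+o(\log T).$$
Since $X(U)\le M\log T$, it remains by (4) to prove that on $\mathcal E\cap\mathcal G$, every level set $U$ of arm $k$ satisfies
$$\sum_{i\in U}W_{i,k}^{\rm fin}\le X(U)+O(L). \tag{8}$$
We fix $k$ and $U$, work on $\mathcal E\cap\mathcal G$, and drop the index $k$.

**Step 4: Information delay.** Let $H(t)$ be the graph of the pairs with $t\,p_{ij}\ge L^6$. It grows with $t$. Suppose that $t\le T$ and that a component $B$ of $H(t)$ has at least two agents. Then $t\ge L^6$, and two facts follow.

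- (i) Each $j\in B$ exploits in some round $s_j\in[t/4,t/2]$. This is because the interval has more than $3KL^5$ rounds and nobody falls back.
- (ii) At the start of round $t$, the table of every $i\in B$ dominates the table that $j$ had at the start of round $s_j$. Indeed, a path of fewer than $M$ edges of $H(t)$ joins $j$ to $i$. On $\mathcal G$, each edge takes at most $2t/L^4+1$ rounds to cross, and the total is at most $t/2$.

**Step 5: Agents with larger gaps do the testing.** Let $t_i$ be the round in which agent $i$ starts its last test of $k$, with $t_i=0$ if there is none. Let $B_i$ be the component of $i$ in $H(t_i)$. We claim that $B_i\subseteq U$ whenever $i\in U$.

Otherwise, take $j\in B_i\setminus U$. Since $U$ is a level set, $\Delta^j>\Delta^i$. By (i) and (ii) with $t=t_i$,
$$S_i(t_i)\ge S_j(s_j)\ge\theta_j(s_j)\ge\theta_i(t_i)+L(\hat\Delta^j-\hat\Delta^i)-2\log4>\theta_i(t_i).$$
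Then $i$ would not start a test of $k$ in round $t_i$, which is a contradiction.

The sets $B_i$ are components of nested graphs, so any two of them are nested or disjoint. Hence the maximal sets among $\{B_i:i\in U\}$ partition $U$.

**Step 6: The total score of a maximal set.** Let $B$ be one of these maximal sets. Choose $i\in B$ with the largest $t_i$, and write $t=t_i$. Then $B_i\supseteq B$, so $B_i=B$ by maximality. If $t=0$, all scores in $B$ are zero.

Suppose that $t\ge1$. Every pair leaving $B$ has edge probability below $L^6/t$, and $t\le T$. Hence $\log t\le d(B)+6\log L$, and
$$S_i(t)<\theta_i(t)\le d(B)+O(L).$$
If $B=\{i\}$, then $W_i^{\rm fin}\le S_i(t)+O(\sqrt L)$.

If $|B|\ge2$, write $W_j(s)$ for the score of $j$ at the start of round $s$. By (ii), $\sum_{j\in B}W_j(s_j)\le S_i(t)$. If $t_j<s_j$, then $W_j^{\rm fin}=W_j(s_j)$. Otherwise $s_j<t_j\le t\le4s_j$. Table entries never decrease, so
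$$W_j(t_j)-W_j(s_j)\le S_j(t_j)-S_j(s_j)\le\theta_j(t_j)-\theta_j(s_j)\le2\log4 .$$
The last test of $j$ adds $O(\sqrt L)$.

In all cases, $\sum_{j\in B}W_j^{\rm fin}\le d(B)+O(L)$. The maximal sets are disjoint subsets of $U$, so summing over them proves (8). ∎

### B.3 Proof of Theorem 5

**Lower bound.** Fix $\epsilon\in(0,1]$. Under $\mathbb P_0$, all rewards are $N(\frac12,1)$. Under $\mathbb P_k$, arm $k$ instead has mean $\frac12+\frac\epsilon4$ at every agent.

Condition on all graphs, and fix an agent $i$ and a time $0\le t<T$. Let $\Gamma$ be the set of pairs (agent, round) whose reward can reach $i$ by the end of round $t$. Then $|\Gamma|\le tZ_i(t)$. The arm $a_i^{t+1}$ and every arm chosen in $\Gamma$ depend only on internal randomness and on earlier rewards in $\Gamma$.

By the chain rule, the divergence between the laws of these data under $\mathbb P_0$ and $\mathbb P_k$ is $\epsilon^2/32$ times the $\mathbb P_0$-expected number of pulls of $k$ in $\Gamma$. If $\varphi_t(Z_i(t))\ge\epsilon$, then $|\Gamma|\le K/\epsilon^2$, so the divergences average to at most $1/32$. Pinsker's and Jensen's inequalities give
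$$\frac1K\sum_k\mathbb P_k(a_i^{t+1}=k)\le\frac1K+\frac18\le\frac58 .$$
A wrong pull costs $\epsilon/4$. Therefore
$$R^*_{\rm hom}\ge\frac{3\epsilon}{32}\,Q(\epsilon),\qquad\text{where }Q(\epsilon)=\sum_{t=0}^{T-1}\sum_i\mathbb P\big(\varphi_t(Z_i(t))\ge\epsilon\big).$$
Since $Q\le MT$, splitting the integral at $1/(MT)$ gives
$$\Psi=\int_0^1Q(\epsilon)\,d\epsilon\le1+\tfrac{32}3R^*_{\rm hom}\log(MT).$$
Also $Q(1)=M$, so $1\le\frac{32}3R^*_{\rm hom}$. Thus $\Psi\le\frac{32}3\Lambda R^*_{\rm hom}$. The inequality $R^*_{\rm hom}\le R^*_{\rm het}$ is immediate.

**Concentration inequality.** We turn to Algorithm 2. Condition on the history before an epoch. Fix a label $u$ and a block $B$ with $\varepsilon_B\le1$. Put
$$\nu_B(u)=\frac1{|B|}\sum_{i\in B}\mu^i_{\pi_i(u)},\qquad N=s|B|\ge16K\Lambda .$$
Let $N_u$ be the number of the block's first $N$ pulls that carry label $u$. By the Chernoff bound, $N_u\ge N/(2K)$ except with probability $e^{-N/(8K)}\le e^{-2\Lambda}$.

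Given $N_u$, these pulls form a uniformly random subset of the $N$ pairs (agent, round). The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement [19, Theorem 4]. Hence the sum of their means is $(N_u/4)$-sub-Gaussian around $N_u\nu_B(u)$. The reward noise adds $N_u$ to the variance proxy. When $N_u\ge N/(2K)$, it follows that
$$\mathbb P\big(|\hat\nu_B(u)-\nu_B(u)|>\varepsilon_B\ \big|\ N_u\big)\le2e^{-N\varepsilon_B^2/(5K)}\le2e^{-2\Lambda}.$$

Call a completed epoch *successful* if all these estimates are accurate and every agent receives the data of its block. By Lemma 4(a) and a union bound, the probability that some completed epoch fails is at most $3MKTe^{-2\Lambda}+M^2Te^{-3\Lambda}\le2/T$.

**Regret decomposition.** Suppose that all epochs so far have been successful. A substituted label has $\nu_B(u)\le\nu_B(\hat u)$ before the update. So the total value $\nu(u)=\sum_i\mu^i_{\pi_i(u)}$ of each label has never decreased. For a globally best arm $k^*$, this gives $\nu(k^*)\ge\sum_i\mu_{k^*}^i$.

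After the latest update, all values $\nu_B(u)$ in a block with $\varepsilon_B\le1$ lie in $[\hat\nu_B(\hat u)-3\varepsilon_B,\ \hat\nu_B(\hat u)+\varepsilon_B]$. In the other blocks they lie in $[0,1]$. Hence every label $u$ satisfies
$$\sum_i\mu_{k^*}^i-\nu(u)\le\nu(k^*)-\nu(u)\le\sum_{B\in\mathcal P_t}|B|\min\{1,4\varepsilon_B\}\le O(\sqrt\Lambda)\sum_{B\in\mathcal P_t}|B|\,\varphi_s(|B|).$$
Since $\varphi_s\le\varphi_t$, Lemma 4(b) bounds this by $O(\sqrt\Lambda)\,\psi(t)$.

In each round $\tau$ of the next epoch, the conditional expected total reward is the average of $\nu(u)$ over the labels. Such a round has $\tau<8s$, so $t\ge\lfloor\tau/(8\kappa\Lambda^5)\rfloor$. The first epoch and the failures cost at most $2M$ each. Since $\psi$ is nonincreasing and $M\le\Psi$,
$$R_T\le4M+O(\sqrt\Lambda)\sum_{\tau=1}^T\psi\Big(\Big\lfloor\frac\tau{8\kappa\Lambda^5}\Big\rfloor\Big)=O(\Lambda^{11/2}\,\Psi).\qquad∎$$

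### B.4 Proof of Corollary 6

Put $\Sigma(g,\tau)=\sum_{0\le t<\tau}\varphi_t(g)$. For $\tau\ge1$, this is of order $1+\min\{\tau,\sqrt{K\tau/g}\}$. By Theorem 5, it suffices to show that $\Psi/M$ equals $\Sigma(1,\tau_1)+\Sigma(n,\tau_2)+\Sigma(M,T)$ up to a factor $O(\Lambda^2)$.

**Lower bound.** For $t\le(\tau_1-1)/2$, agent $i$ has had no edge with probability at least $1/2$, and then $Z_i(t)=1$. For $t\le(\tau_2-1)/2$, no edge has left its cluster with probability at least $1/2$, and then $Z_i(t)\le n$. Always $Z_i(t)\le M$. Since $\varphi_t$ decreases in $t$, the ratio $\Psi/M$ is at least a quarter of each of the three sums.

**Upper bound.** First consider $N\le M$ vertices with all edge probabilities at least $\eta$. Thin the edges so that they have probability $\eta'=\min\{\eta,1/(2N)\}$. When $x$ vertices are informed, let $Y$ count the edges across the cut that share no endpoint with another such edge. Then $Y\le x$ and
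$$\mathbb EY=x(N-x)\,\eta'(1-\eta')^{N-2}\ge x(N-x)\,\eta'/2 .$$
By Lemma 7, a message informs all $N$ vertices within $O(\Lambda(1+1/(N\eta)))$ rounds, except with probability $e^{-3\Lambda}$.

Suppose that $\tau_1<T$. At least one of $np$ and $Mq$ is at least $\lambda_1/2$. Apply the bound above to one cluster in the first case. In the second case apply it to all of $V$, using $p\ge q$. Either way, a message fills the cluster of its holder within $O(\Lambda\tau_1)$ rounds.

Suppose also that $\tau_2<T$. In a window of $\tau_2$ rounds, two given clusters are joined with probability
$$1-(1-q)^{n^2\tau_2}\ge1-e^{-1/(C-1)}\ge1/C .$$
Alternate such windows with periods in which the newly reached clusters are filled. The bound above, applied with $N=C$, shows that $O(\Lambda)$ windows suffice. So all agents are informed within $O(\Lambda^2(\tau_1+\tau_2))$ rounds, except with probability $1/T$.

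Since $Z_i(t)$ has the law of the number of agents informed from $i$, we conclude that
$$\Psi/M\le\Sigma\big(1,O(\Lambda\tau_1)\big)+\Sigma\big(n,O(\Lambda^2(\tau_1+\tau_2))\big)+\Sigma(M,T)+O(1).$$
This also holds if $\tau_1=T$ or $\tau_2=T$, because the corresponding sum then covers all remaining rounds. The right side is $O(\Lambda^2)$ times $\Sigma(1,\tau_1)+\Sigma(n,\tau_2)+\Sigma(M,T)$. ∎
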